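# A short proof that circular-jump inequalities define facets of the diameter constrained spanning tree polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia, Leitner and Ljubić proved that, for $4\le D\le n-2$, every circular-jump inequality defines a facet of the convex hull of the spanning trees of $K_n$ with diameter at most $D$. We give a short proof that uses a single construction. Its trees have at most $D-1$ non-leaf nodes, so their feasibility is immediate, and no separate dimension theorem is needed. The method also recovers the known facets for $D=3$ (two consecutive singleton sets) and the generalized-circular-jump facets ($D\ge4$, $2\le k\le D-2$). For the versions on proper node subsets, with $D\ge 4$ and $1\le k\le D-1$, we show that the known sufficient condition $k\le D-3$ is also necessary.

**Keywords:** Polyhedral combinatorics, Diameter constrained trees, Circular-jump inequalities

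## 1 Introduction

Let $G=(V,E)$ be the complete graph with $n$ nodes and $m$ edges, and let $D\ge3$ be an integer. A spanning tree of $G$ is *feasible* if none of its paths has more than $D$ edges. The diameter constrained minimum spanning tree problem (DMSTP) asks for a cheapest feasible tree under given edge costs.

Strong models for the DMSTP usually rely on additional variables, see Gouveia and Magnanti [4] and Gouveia et al. [5]. With edge variables alone, path lengths can be bounded by the jump inequalities of Dahl [1]. These were generalized by Dahl and Gouveia [2] and applied to the DMSTP by Gruber and Raidl [6]. Gouveia, Leitner and Ljubić [3] strengthened them to *circular-jump inequalities*. Their main result, Theorem 6 of [3], is that all of these define facets when $4\le D\le n-2$. Its proof has six steps, uses three families of trees, and rests on a separate computation of the dimension. We know of no other proof. All theorem numbers and comparisons below refer to the June 2014 version of [3].

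**Scientific Contribution.** We prove that theorem in full from one observation: deleting three suitable nodes from a cycle on $D+2$ nodes and joining the two remaining paths gives a tree on $D-1$ nodes. Leaves can be attached to this tree at will without violating the diameter bound. Three choices of the deleted nodes then determine all coefficients.

Extending the argument, we also prove the other facet theorems of [3] for $D\ge3$ (Theorems 5, 8, 12 and 14 there) under their original hypotheses. In addition, we show that the bound $k\le D-3$ for node subsets is sharp. No result of [3] is assumed. We do not treat $D=2$, where all feasible trees are stars.

The inequalities and the sufficient conditions are due to [3]. As is done there, we use the indirect method (see, e.g., [8]) and compare trees that differ in few edges. The tree of Lemma 3 and the rerouting of a jump edge through an outside node are adapted from Appendices 3 and 4 of [3]. Describing a spanning tree by its non-leaf nodes is familiar from connected domination [7]. What we add is a choice of trees for which the comparisons become short.

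Let $\mathcal P\subset\mathbb R^E$ be the convex hull of the incidence vectors of the feasible trees. We identify a tree with its edge set and write $x(M)=\sum_{e\in M}x_e$ and $r^+=\max\{r,0\}$. The edges inside a node set $U$ form the set $E(U)$, and those between $U$ and $U'$ form the set $[U,U']$. Every point of $\mathcal P$ satisfies $x(E)=n-1$. A feasible tree $T$ is *tight* for an inequality $wx\ge w_0$ if $w(T)=w_0$. We use the indirect method in the following form.

**Lemma 1.** *Let $wx\ge w_0$ be valid for $\mathcal P$, and suppose that some feasible tree is tight and some is not. Assume that*

$(*)$ *every $\pi\in\mathbb R^E$ for which $\pi(T)$ has the same value $\pi_0$ on all tight trees is a linear combination of $w$ and the all-ones vector $\mathbf 1$.*

*Then $\dim\mathcal P=m-1$ and the inequality defines a facet.*

*Proof.* The inequality defines a nonempty proper face $F$, and $(*)$ gives $m-2\le\dim F<\dim\mathcal P\le m-1$. □

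When checking $(*)$, we may subtract any combination of $w$ and $\mathbf 1$ from $\pi$, adjusting $\pi_0$ accordingly.

**Outline of the Article.** Section 2 treats the inequalities defined by a partition of $V$, and Section 3 those defined by a partition of a proper subset. Section 4 concludes. Validity is proved where each family is introduced, and the facet proofs are in Appendices 1–3. The main theorem is Theorem 2, whose proof opens Appendix 1.

## 2 (Generalized) Circular-Jump Inequalities

### 2.1 Jump Edges

Let $(J_0,\dots,J_{p-1})$ be a partition of $V$ into nonempty sets. We arrange the sets on a circle and read indices modulo $p$. For an edge $uv$ with $u\in J_i$, $v\in J_j$ and $0\le i,j<p$, put
$$d(uv)=\min\{|i-j|,\;p-|i-j|\},\qquad \sigma_{uv}=(d(uv)-1)^+ .$$
We say that $uv$ *skips* $\sigma_{uv}$ sets. An edge is *short* if it skips none, that is, if it lies inside one set or joins two consecutive sets. All other edges are *jump edges*.

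The next lemma is the counting argument behind the jump inequalities [1, 2], applied after the standard unwinding of a circle onto a line.

**Lemma 2.** *Every feasible tree $T$ satisfies $\sigma(T)\ge p-1-D$.*

*Proof.* Working outward from a root of $T$, give each node $v\in J_i$ an integer label $h(v)\equiv i \pmod p$ so that $|h(u)-h(v)|=d(uv)$ for all $uv\in T$. This is possible because $T$ has no cycle. All residues occur, so two labels differ by at least $p-1$. The path between the corresponding nodes has at most $D$ edges, and an edge $e$ changes the label by at most $1+\sigma_e$. Hence $p-1\le D+\sigma(T)$. □

### 2.2 Circular-Jump Inequalities

Let $p=D+2$ and let $CJ$ be the set of jump edges. The *circular-jump inequality* of the partition is
$$x(CJ)\ge1. \tag{cJ}$$

**Theorem 1.** *Every point of $\mathcal P$ satisfies* (cJ).

*Proof.* By Lemma 2, every feasible tree has $\sigma(T)\ge1$ and so contains a jump edge. □

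**Theorem 2** ([3, Theorem 6])**.** *If $4\le D\le n-2$, then* (cJ) *defines a facet of $\mathcal P$ for every partition of $V$ into $D+2$ nonempty sets.*

*Proof.* See Appendix 1. □

**Theorem 3** ([3, Theorem 5])**.** *If $D=3$ and two consecutive sets of the partition are singletons, then* (cJ) *defines a facet of $\mathcal P$.*

*Proof.* See Appendix 1. □

### 2.3 Generalized-Circular-Jump Inequalities

Let $1\le k\le D-1$ and $p=D+k+1$, and give each edge the weight $w_e=\min\{\sigma_e,k\}$. The *generalized-circular-jump inequality* is
$$wx\ge k. \tag{gcJ}$$
For $k=1$ this is (cJ).

**Theorem 4.** *Every point of $\mathcal P$ satisfies* (gcJ).

*Proof.* Let $T$ be feasible. Either $T$ has an edge of weight $k$, or $w(T)=\sigma(T)$, which is at least $k$ by Lemma 2. □

**Theorem 5** ([3, Theorem 8] for $k\ge2$)**.** *If $4\le D\le n-k-1$ and $1\le k\le D-2$, then* (gcJ) *defines a facet of $\mathcal P$ for every partition of $V$ into $D+k+1$ nonempty sets.*

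*Proof.* See Appendix 2. □

## 3 (Generalized) Circular-Jump Inequalities on Node Subsets

Let $1\le k\le D-1$. Split $V$ into two nonempty sets $P$ and $S$, and partition $P$ into $p=D+k+1$ nonempty sets $J_0,\dots,J_{p-1}$. Define $w$ on $E(P)$ as in Section 2.3, and put $w_e=k$ for every edge with an end in $S$. The *cut generalized-circular-jump inequality* is
$$wx\ge k(|S|+1). \tag{cgcJ}$$
For $k=1$ this is the *cut circular-jump inequality* of [3].

**Theorem 6.** *Every point of $\mathcal P$ satisfies* (cgcJ).

*Proof.* Let $T$ be feasible, and let the induced forest $T[P]$ have $q$ components. Then $|S|+q-1$ edges of $T$ meet $S$, so
$$w(T)=k(|S|+q-1)+w(T[P]). \tag{1}$$
This settles the case $q\ge2$. If $q=1$, then $T[P]$ is a feasible tree of $G[P]$, and $w(T[P])\ge k$ by Theorem 4. □

**Theorem 7.** *Let $4\le D\le n-k-2$ and $1\le k\le D-1$. For every choice of $S$ and $J_0,\dots,J_{p-1}$ as above,* (cgcJ) *defines a facet of $\mathcal P$ if and only if $k\le D-3$.*

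*Proof.* See Appendix 3. □

The "if" part comprises Theorems 12 and 14 of [3].

## 4 Conclusions

For $4\le D\le n-2$, the trees with at most $D-1$ non-leaf nodes already suffice to span every circular-jump facet affinely. This is why the main theorem needs neither estimates of individual path lengths nor case distinctions on the sizes of the sets. For the generalized inequalities, the tree on $D-1$ nodes is replaced by a tree of diameter at most $D-2$, and leaves are moved in the same way. We have not examined whether the method yields facets among the stretched-circular-jump inequalities of [3].

## References

[1] G. Dahl. Notes on polyhedra associated with hop-constrained paths. *Operations Research Letters*, 25:97–101, 1999.

[2] G. Dahl and L. Gouveia. On the directed hop-constrained shortest path problem. *Operations Research Letters*, 32:15–22, 2004.

[3] L. Gouveia, M. Leitner, and I. Ljubić. A polyhedral study of the diameter constrained minimum spanning tree problem. Preprint, June 23, 2014. Revised version in *Discrete Applied Mathematics*, 285:364–379, 2020.

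[4] L. Gouveia and T.L. Magnanti. Network flow models for designing diameter-constrained minimum-spanning and Steiner trees. *Networks*, 41(3):159–173, 2003.

[5] L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.

[6] M. Gruber and G.R. Raidl. (Meta-)heuristic separation of jump cuts in a branch&cut approach for the bounded diameter minimum spanning tree problem. In *Matheuristics*, pages 209–230. Springer, 2010.

[7] S.T. Hedetniemi and R. Laskar. Connected domination in graphs. In B. Bollobás, editor, *Graph Theory and Combinatorics*. Academic Press, 1984.

[8] G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, 1988.

## Appendix 1: Facet Proofs for Circular-Jump Inequalities

### Proof of Theorem 2

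We apply Lemma 1. A star centered in $J_0$ has jump edges into both $J_2$ and $J_3$, so it is not tight. All the tight trees we need are obtained as follows.

**Construction.** Pick one node $v_i$ in each $J_i$. From the cycle $v_0v_1\cdots v_{D+1}v_0$ delete a single node and a pair of adjacent nodes, in such a way that two nonempty paths remain. Join these paths by any edge, obtaining a tree $B$ on $D-1$ nodes. The joining edge is a jump edge, because deleted nodes separate its ends on both sides. Since $B$ misses no three consecutive sets, every node outside $B$ has a short edge to $B$. Attach each such node as a leaf by any one of these edges.

The inner nodes of any path in the resulting spanning tree lie in $B$, so the path has at most $D$ edges. The tree has exactly one jump edge and is therefore tight.

Now let $\pi(T)=\pi_0$ for all tight trees $T$. If a node $u\notin B$ has short edges to two nodes $a,b\in B$, then either edge may be used, and hence $\pi_{ua}=\pi_{ub}$.

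**Step 1: edges between consecutive sets.** Let $a\in J_{i-1}$, $u\in J_i$ and $b\in J_{i+1}$. Pick $v_{i-1}=a$ and $v_{i+1}=b$, and delete $v_i$ and the pair $v_{i+2},v_{i+3}$. As $p\ge5$, both $a$ and $b$ remain, so $\pi_{ua}=\pi_{ub}$. Since $a$ and $b$ are arbitrary, all edges from $u$ to $J_{i-1}\cup J_{i+1}$ have the same coefficient. The edges between consecutive sets form a connected graph, so they all have the same coefficient. Subtracting a multiple of $\mathbf 1$, we may assume that it is $0$.

**Step 2: edges inside a set.** Let $u,a\in J_i$ be distinct and let $b\in J_{i+1}$. Pick $v_i=a$ and $v_{i+1}=b$, and delete $v_{i-1}$ and the pair $v_{i+2},v_{i+3}$. One remaining path is $ab$, and the other has $D-3\ge1$ nodes. Hence $\pi_{ua}=\pi_{ub}=0$.

**Step 3: jump edges.** Let $ab$ be a jump edge, and pick $a$ and $b$ among the $v_i$. The other $D\ge3$ nodes of the cycle form two nonempty arcs. Delete an adjacent pair from a longest arc and a single node from the other, and take $ab$ as the joining edge. All other edges of the resulting tree are short, so $\pi_{ab}=\pi_0$.

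Thus $\pi x=\pi_0\,x(CJ)$ for all $x$, which proves $(*)$. □

### Proof of Theorem 3

Only Step 2 above used $D\ge4$, so only that step needs replacing. Let $u,a\in J_i$ be distinct. The two consecutive singletons are among $J_{i+1},\dots,J_{i+4}$, so one of them is $J_{i+2}$ or $J_{i+3}$. Reversing the circle if necessary, assume that $J_{i+3}=\{z\}$.

Choose $b\in J_{i+1}$, take the edges $ab$ and $az$, and attach every other node to $a$ or $b$ by a short edge. This tree has diameter at most $3$, and $az$ is its only jump edge. The node $u$ may be attached to either $a$ or $b$, so $\pi_{ua}=\pi_{ub}=0$. □

## Appendix 2: Facet Proofs for Generalized-Circular-Jump Inequalities

Let $D\ge4$, $1\le k\le D-2$ and $p=D+k+1$. A *core* is a tree $B$ in $G$ that has diameter at most $D-2$, has weight $w(B)=k$, and misses no three consecutive sets. Attaching all other nodes to a core as leaves, by arbitrary short edges, gives a tight tree. We use two kinds of cores.

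A *path core* is obtained by walking around the circle in $D-2$ forward steps, each skipping $0$, $1$ or $2$ sets and together skipping $k$. Any node may be chosen in each visited set. The walk advances by $D-2+k=p-3$, so exactly two sets lie between its end and its start. Since $p\ge6$, the weight of each step is the number of sets it skips. The path is therefore a core. Distributing the remaining skips over the later steps gives two facts.

- **(A)** The first step can be prescribed to skip $0$ sets or $1$ set, because $k\le2(D-3)$.
- **(B)** Unless $(D,k)=(4,2)$, the first two steps can be prescribed to skip $(0,1)$ or $(1,0)$ sets, because then $k-1\le2(D-4)$.

The second kind of core is built around a given jump edge.

**Lemma 3.** *Let $uv$ be a jump edge, and let the sets containing neither $u$ nor $v$ form two arcs of $\ell$ and $\ell'$ sets, where $\ell\le\ell'$. Let $t\ge0$ be an integer with $\ell\le t+2$ and $\ell'\le2t+2$. Then $uv$ lies in a tree of diameter at most $t+1$ that misses no three consecutive sets and has exactly $(\ell'-t-2)^+$ further jump edges, each skipping one set.*

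*Proof.* In an arc of $r$ sets, walk inward from $u$ for at most $\lfloor t/2\rfloor$ steps and from $v$ for at most $\lceil t/2\rceil$ steps, so that at most two sets remain between the two walks. If $r\le t+2$, do this with $(r-2)^+$ short steps. Otherwise use all $t$ steps and let $r-t-2\le t$ of them skip one set.

Do this in both arcs and add $uv$. A path through $uv$ has at most $t+1$ edges, and any other path has at most $2\lceil t/2\rceil\le t+1$. □

### Proof of Theorem 5

A star centered in $J_0$ has an edge of weight $k$ into $J_{k+1}$ and another jump edge into $J_{p-2}$, so it is not tight. To verify $(*)$, let $\pi(T)=\pi_0$ for all tight trees $T$.

**Step 1: short edges.** Let $u\in J_i$, $a\in(J_{i-1}\cup J_i)\setminus\{u\}$ and $b\in J_{i+1}$. By (A), some path core begins with $a,b$. It does not contain $u$, so $\pi_{ua}=\pi_{ub}$. Hence all short edges at $u$ have the same coefficient, and by connectivity so do all short edges. We may assume that this coefficient is $0$. Then $\pi(B)=\pi_0$ for every core $B$.

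**Step 2: edges skipping one set.** We show that these edges have a common coefficient $\alpha$. Suppose first that $(D,k)\ne(4,2)$, and take any $a\in J_i$, $b\in J_{i+1}$, $b'\in J_{i+2}$ and $c\in J_{i+3}$. By (B), some path core begins with $a,b,c$. Replacing $b$ by $b'$ gives another path core, so $\pi_{bc}=\pi_{ab'}$. Thus, for every $i$, each edge of $[J_i,J_{i+2}]$ has the same coefficient as each edge of $[J_{i+1},J_{i+3}]$, and the claim follows.

If $(D,k)=(4,2)$, then $p=7$. Each edge skipping one set lies on a cycle $v_0v_2v_4v_6v_1v_3v_5v_0$ with $v_i\in J_i$. Any two consecutive edges of this cycle form a path core, so their coefficients add up to $\pi_0$. As the cycle is odd, all its coefficients equal $\pi_0/2$.

**Step 3: all jump edges.** Let $e$ be a jump edge. Its arcs have $\ell=\sigma_e\ge1$ and $\ell'$ sets, where $\ell+\ell'=D+k-1\le2D-3$. Hence $\ell\le D-2$ and $\ell'\le2D-4$, and Lemma 3 applies with $t=D-3$. The resulting tree has $(k-\ell)^+=k-w_e$ further jump edges, each skipping one set. It is therefore a core, and
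$$\pi_e+(k-w_e)\alpha=\pi_0 .$$
Choosing $e$ with $\sigma_e=1$ gives $\pi_0=k\alpha$. Consequently $\pi=\alpha w$, which proves $(*)$. □

## Appendix 3: Facet Proofs for the Inequalities on Node Subsets

### Proof of Theorem 7

As in the proof of Theorem 5, a star centered in $J_0$ has weight greater than $k$ inside $P$; that argument needs only $k\le D-1$. By (1), this star is not tight.

*Sufficiency.* Let $k\le D-3$, and let $\pi(T)=\pi_0$ for all tight trees $T$. Cores are now taken in $G[P]$. A core extends to a tight tree if we attach the rest of $P$ by short edges and attach each node of $S$ to an arbitrary node of the core.

**Step 1: edges between $P$ and $S$.** By (A), any two nodes $a,b$ in consecutive sets lie on a common core. Hence $\pi_{sa}=\pi_{sb}$ for every $s\in S$. By connectivity, all edges from $s$ to $P$ have the same coefficient $\gamma_s$.

**Step 2: edges inside $P$.** Let $T_0$ be a feasible tree of $G[P]$ that is tight for (gcJ). Attaching all of $S$ to a non-leaf node of $T_0$ does not increase the diameter and gives a tight tree. So $\pi(T_0)=\pi_0-\sum_{s\in S}\gamma_s$ does not depend on $T_0$. By property $(*)$ for $G[P]$, proved in Appendix 2, $\pi$ agrees on $E(P)$ with a combination of $w$ and $\mathbf 1$. After subtracting this combination, $\pi$ vanishes on $E(P)$, and Step 1 still applies.

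**Step 3: the remaining coefficients vanish.** Take $u\in J_0$ and $v\in J_{k+2}$. The two arcs have $k+1\le D-2$ and $D-2$ sets, so $w_{uv}=k$. Lemma 3 with $t=D-4$ gives a core $B$ of diameter at most $D-3$ whose only jump edge is $uv$. Extend $B$ to a tight tree in which all of $S$ is attached to $u$.

Fix $s\in S$ and replace $uv$ by $sv$. This keeps the weight. The new tree consists of leaves attached to the tree $B-uv+us+sv$, which has diameter at most $D-2$. It is therefore tight, and $\gamma_s=\pi_{uv}=0$. In the new tree, any other node $s'\in S$ can be moved from $u$ to $s$, which gives $\pi_{ss'}=\gamma_{s'}$. As $s$ was arbitrary, $\pi=0$. This proves $(*)$, and Lemma 1 applies.

*Necessity.* Suppose that $T$ is tight and $T[P]$ is disconnected. By (1), $T[P]$ has exactly two components and only short edges. The path of $T$ connecting the components has at least two edges. Let $u_1,u_2$ be its ends, and let $r_j$ be the largest distance from $u_j$ within its component. Then $r_1+r_2+2\le D$, and the component of $u_j$ meets at most $2r_j+1$ sets. Hence
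$$D+k+1\le2(r_1+r_2)+2\le2D-2,$$
that is, $k\le D-3$.

For $k\ge D-2$, all tight trees therefore lie in the face defined by the valid inequality $x(E(P))\le|P|-1$. This face is proper, since it excludes the stars centered in $S$. It also contains the non-tight stars centered in $J_0$. So it strictly contains the face defined by (cgcJ), which is thus not a facet. □
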